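# A Square-Root Law for Signal Control with Sparse Connected Vehicles and Finite Storage in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Max-pressure control; Connected vehicle; Finite storage; Spillback; Network stability

**Abstract.** When only a fraction $\pi$ of vehicles is connected, a lane that stores $B$ vehicles can fill or drain without the signal controller noticing. We study how much capacity this costs in acyclic store-and-forward networks with known turning ratios. We propose a decentralized dead-reckoning max-pressure controller (DR-MP). It needs historical demand rates only up to a fixed tolerance, and it does not need $\pi$. Near any positive demand whose tight capacity constraints are linearly independent, and for $B$ above a constant, DR-MP loses a fraction at most $CB^{-1}\exp(-cB\sqrt\pi)$ of capacity. Conversely, suppose that $\pi\le 1/2$ and that some lane is fed by a single source, has a side exit, and is saturated at both ends. Then every controller based on connected-vehicle data loses at least $cB^{-2}\exp(-CB\sqrt\pi)$. Under both sets of conditions, the storage needed for a small loss $\varepsilon\le\pi^2$ is $\Theta(\log(1/\varepsilon)/\sqrt\pi)$. When several saturated movements feed the lane, a weaker converse still places the critical penetration rate at $B^{-2}$, up to logarithmic factors. This is far below the rate $1/B$ at which a full lane typically contains a connected vehicle.

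## 1. Introduction

Max-pressure (MP) control is decentralized and stabilizes every demand in the interior of the admissible region, provided that queues are observed and storage is unlimited (Tassiulas and Ephremides, 1992; Varaiya, 2013). Two streams of work relax these assumptions; Al Asif et al. (2026) give a recent review.

The first stream concerns finite storage. Gregoire et al. (2015) and Li and Jabari (2019) adapt the pressure to spillback. In fully observed packet networks, buffers of size $B$ allow a performance gap of $O(1/B)$ (Le et al., 2012). The gap is exponentially small if the dual optimum is unique and packets may be dropped (Supittayapornpong and Neely, 2015).

The second stream concerns partial observation. Comert and Cetin (2009) estimate queues from the positions of connected vehicles (CVs), and Charalambous et al. (2023) study MP with noisy queues. A recent study combines CV-based estimates with admission control in finite-capacity networks and proves an $[O(1/V),O(V)]$ throughput–delay tradeoff ("Throughput-delay tradeoff management," 2026).

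Tan et al. (2025a, 2025b) compute pressures directly from CV travel times. The latter study, which is our starting point, proposes Transit-MP and identifies *queue starvation*: a short link fills with unobserved vehicles and is never served again. Its modified controller uses historical data to ensure that such a link eventually receives green. Eventual service does not quantify capacity, however. Moreover, the stability proof of Transit-MP assumes that a sufficiently long source queue can always discharge at the saturation rate, which excludes blocking by spillback. Therefore, *it remains to determine how much capacity any controller can attain with a given penetration rate and a given storage.*

A group of $B$ vehicles contains no CV with probability about $\exp(-\pi B)$, which suggests that $\pi B$ is the relevant parameter. We show that it is $B\sqrt\pi$. The intuition is that a controller knows its own signals and can predict a queue between CV reports. A run of $n$ unobserved vehicles has probability about $\exp(-\pi n)$. It produces a prediction error of order $B$ with probability about $\exp(-B^2/n)$. The product is largest at $n\approx B/\sqrt\pi$.

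This paper makes three contributions for acyclic networks with known turning ratios.

1. We propose DR-MP and prove that it loses at most $CB^{-1}\exp(-cB\sqrt\pi)$ of capacity near any regular demand (Theorem 1). Vehicles are blocked rather than dropped. Penetration rates may be unknown and heterogeneous.
2. We prove a lower bound on lost green time at any lane with a side exit. It holds for every stabilizing controller, including centralized ones that know the demand (Theorem 2).
3. If such a lane is fed by one source and both of its ends are saturated, the bounds combine into the law $\exp(-\Theta(B\sqrt\pi+\log B))$ for the optimal capacity loss, for regular demands and $\pi\le1/2$ (Theorem 3).

Several ingredients have precedents. Mendelson and Kuang (2024) emulate queues between messages in load balancing, and obtain error $x$ with message rate $O(1/x^2)$ when servers choose when to report. A square-root exponent appears for a freely diffusing particle with random resets (Evans and Majumdar, 2011). The attraction of MP weights to dual solutions is used by Huang and Neely (2011) and Eryilmaz and Srikant (2012). The additional difficulty here is that errors spread upstream through blocking and downstream through empty lanes, and must be corrected without idling a bottleneck.

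## 2. Preliminaries

### 2.1 Network definition

Time is slotted, and one slot is one saturation headway. The finite set $\mathcal M$ of movements consists of *sources* $j\in\mathcal M_F$ and *lanes* $k\in\mathcal M_L$. Subscripts $F$ and $L$ denote the corresponding parts of a vector. Each movement $m$ has a first-in-first-out queue of length $x_m(t)$, which is initially empty. Source $j$ has unlimited storage and receives one vehicle per slot with probability $a_j$. A lane stores at most $B$ vehicles.

Each movement discharges onto an outgoing link and is called a *feeder* of the lanes of that link. A vehicle entering a link joins its lane $k$ with probability $r_k>0$, and leaves the network with the remaining probability. Exit links have no lanes. Every lane is reachable from a source. The network is *acyclic*, meaning that no route uses a movement twice. Two-way corridors without U-turns are examples. Let $D$ be the largest number of movements on a route, and let $r_{\min}=\min_k r_k$.

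Each node chooses a binary signal vector from its own feasible set, and $\mathcal S\subseteq\{0,1\}^{\mathcal M}$ is the product of these sets. We assume that any movement may be green alone, that turning a green to red preserves feasibility, and that two feeders of a lane are never green together.

A green movement discharges one vehicle, unless its queue is empty or some lane of its outgoing link is full. Write $s(t)$ for the signals and $d(t)$ for the discharges. The *lost green* is $l(t)=s(t)-d(t)$, and $L(t)=\sum_m l_m(t)$. Let $R_{mk}=r_k$ if $m$ feeds $k$, and $R_{mk}=0$ otherwise. With $A=I-R$, $a_L=0$ and $\Delta x(t)=x(t+1)-x(t)$,

$$\mathbb E[\Delta x(t)\mid\text{past}]=a-A^\top d(t).\tag{1}$$

A vehicle from source $j$ is a CV for its whole trip with probability $\pi_j\ge\pi>0$. Arrivals, lane choices and CV statuses are independent. A *controller* is any causal, possibly randomized rule that observes, for every CV, the queue it is in and its position there. In particular, a CV that joins lane $k$ in slot $t$ reveals $x_k(t+1)$.

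### 2.2 Admissible demand and capacity loss

**Definition 1 (Admissible region and stability).** The flow induced by $a$ is $\lambda(a)=(A^\top)^{-1}a$. The admissible region is $\Lambda=\{a\ge0:\lambda(a)\in\operatorname{conv}\mathcal S\}$. The network is *stable* if

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x(t)\|<\infty .$$

Fix a reference demand $a^*\in\Lambda$ with $a_j^*>0$ for every source, so that $\lambda^*=\lambda(a^*)>0$. Define

$$h(q)=\max_{s\in\mathcal S}\langle Aq,s\rangle,\qquad \mathcal K=\{q\in\mathbb R^{\mathcal M}:h(q)=\langle q,a^*\rangle\}.$$

Since $\langle q,a^*\rangle=\langle Aq,\lambda^*\rangle$, the set $A\mathcal K$ is the normal cone of $\operatorname{conv}\mathcal S$ at $\lambda^*$. It consists of the capacity constraints that are tight at $a^*$.

**Definition 2 (Critical movement and regular demand).** A movement $m$ is *critical* (saturated) if $(Ap)_m>0$ for some $p\in\mathcal K$. The demand $a^*$ is *regular* if no nonzero $v\in\operatorname{span}\mathcal K$ has $v_F=0$.

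The gradient of $\langle Ap,\lambda(a)\rangle$ with respect to $a$ is $p_F$. Thus $a^*$ is regular whenever the facets of $\operatorname{conv}\mathcal S$ through $\lambda^*$ impose linearly independent constraints on $a$. This always holds if there is at most one such facet. Appendix A shows that regularity cannot be dropped.

**Definition 3 (Capacity loss).** For $\pi_j\equiv\pi$, let $\varepsilon^*(B,\pi)$ be the infimum of the $\varepsilon\in(0,1]$ for which some controller stabilizes the demand $(1-\varepsilon)a^*$.

Below, $c$ and $C$ are positive constants that depend only on the network, on $a^*$, and on the slack $b$ introduced in Eq. (2). They do not depend on $B$ or $\pi$. Constants $C'$ may also depend on $B$ and $\pi$.

## 3. DR-MP in sparse CV environments

### 3.1 DR-MP

Whenever a CV joins a queue, the controller *activates* it for that queue with probability $1/D$, independently. Only activated vehicles are used. This sampling ensures that the controller never knows in advance that a vehicle will give no report.

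DR-MP keeps a weight $q_m$ for every movement. For every lane it also keeps an offset $y_k$ and a pending correction $u_k$. All of these start at zero. It uses gains $\kappa,\gamma,\eta\in(0,1]$ and historical demand rates $\bar a_j$. Each slot has three steps.

**Signals.** Each node maximizes the pressure $\sum_m s_m\big(q_m-\sum_kR_{mk}q_k\big)$ over its own movements. The analysis needs only

$$\langle Aq(t),s(t)\rangle\ge h(q(t))-b\tag{2}$$

for a fixed slack $b\ge0$.

**Lanes.** Let $\zeta_k(t)$ be $u_k(t)$ clipped to $[-\eta,\eta]$, and set

$$\Delta y_k=(R^\top s)_k-s_k+\zeta_k,\qquad \Delta q_k=\Delta y_k+\gamma y_k(t).\tag{3}$$

Set $u_k(t+1)=u_k(t)-\zeta_k(t)$. If this value is zero and an activated vehicle joins $k$ in slot $t$, set instead

$$u_k(t+1)=\tfrac12\big(x_k(t+1)-B/2-y_k(t+1)\big).\tag{4}$$

**Sources.** Let $\hat x_j$ be the position of the last activated vehicle in source $j$, or zero if there is none. Set

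$$\Delta q_j=\kappa(\alpha_j-s_j),\qquad 
\alpha_j=\begin{cases}\bar a_j+\eta,&\hat x_j\ge B+q_j/\kappa,\\ \bar a_j-\eta,&\text{otherwise.}\end{cases}\tag{5}$$

The controller's estimate of $x_k$ is $B/2+y_k+u_k$. Between reports it changes by the nominal flow $(R^\top s)_k-s_k$, which is the dead reckoning. Eq. (4) halves its error, and the correction then enters the weights at the bounded rate $\eta$. The term $\gamma y_k$ lets a lane acquire a large weight without holding a large queue. Only adjacent nodes exchange information.

### 3.2 Network stability of DR-MP

#### 3.2.1 Definitions and lemmas

In this section $a^*$ is regular, and we assume

$$|a_j-a_j^*|\le\eta,\qquad |\bar a_j-a_j|\le\eta/2\qquad(j\in\mathcal M_F).\tag{6}$$

Let $\mathcal F_t$ contain the arrivals, lane choices and activations before slot $t$. It does not contain the CV status of a vehicle that has never been activated. The queues, the controller variables, $s(t)$ and $d(t)$ are $\mathcal F_t$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

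**Lemma 1 (Reports).** Given $\mathcal F_t$, a vehicle entering the link of lane $k$ joins $k$ and is activated with probability at least $r_k\pi/(3D)$.

*Proof.* The activation sequences of different vehicles are independent, and each is revealed one term at a time. A vehicle that was activated earlier is a CV. A vehicle from source $j$ that has joined $i\le D-1$ queues without activation is a CV with conditional probability

$$\frac{\pi_j(1-1/D)^i}{1-\pi_j+\pi_j(1-1/D)^i}\ge\pi(1-1/D)^{D-1}\ge\frac\pi3 .$$

The next lane choice and activation coin are independent of this status. ∎

**Lemma 2 (Geometry of $\mathcal K$).** There is $\delta\in(0,1]$ such that $h(q)-\langle q,a^*\rangle\ge\delta\operatorname{dist}(q,\mathcal K)$ for all $q$. Every $p\in\mathcal K$ satisfies $Ap\ge0$, $p\ge0$ and $h(p)\ge c\|p\|$. Regularity is not needed for these claims.

*Proof.* The cone $\mathcal K$ is defined by the finitely many inequalities $\langle Aq,s-\lambda^*\rangle\le0$, $s\in\mathcal S$. Their largest violation is $h(q)-\langle q,a^*\rangle$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. This gives the first claim.

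Since $\lambda^*>0$, slightly lowering any one coordinate of $\lambda^*$ keeps it in $\operatorname{conv}\mathcal S$. Hence $Ap\ge0$. It follows that $p=\sum_{i\ge0}R^iAp\ge0$ and $h(p)\ge\max_m(Ap)_m\ge c\|p\|$. ∎

The next lemma is deterministic. It shows that the signals carry out all requested corrections while the weights stay near $\mathcal K$.

**Lemma 3 (Tracking).** There are gains $\kappa,\gamma,\eta$ and constants $Y,Z$, independent of $B$ and $\pi$, with the following property. Under (6) there is an adapted process $p(t)\in\mathcal K$ such that, for all $t$,

$$\|q(t)-p(t)\|\le Z,\qquad \|y(t)\|\le Y,\qquad\|\Delta p(t)\|\le C .$$

*Proof.* By regularity, there is $K\ge1$ with $\|v_L\|\le K\|v_F\|$ on $\operatorname{span}\mathcal K$. Let $p(t)$ be the projection of $q(t)$ onto $\mathcal K$ in the norm $|v|^2=\|v_F\|^2/\kappa+\|v_L\|^2$. Put $z=q-p$, so that $\sqrt\kappa\,|z|\le\|z\|\le|z|$.

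Let $p^\circ$ be the Euclidean projection of $q$, and let $\rho=\|q-p^\circ\|$. Then $\|z_F\|^2\le\kappa|q-p^\circ|^2\le\rho^2$. Hence $\|(p-p^\circ)_F\|\le2\rho$ and $\|z_L\|\le(1+2K)\rho$. With $\delta_1=\delta/(2+2K)$, Lemma 2 gives

$$h(q)-\langle q,a^*\rangle\ge\delta_1\|z\|.\tag{7}$$

Put $C_0=2b+(1+\max_s\|a^*-A^\top s\|)^2$ and $\nu=\sqrt{|\mathcal M|}$. Choose the constants in the following order:

- $\kappa$ such that $2K\nu\kappa\le\delta_1/8$;
- $Z=C_0/(\delta_1\sqrt\kappa)+\sqrt{C_0}$;
- $\gamma$ such that $2(1+K)Z\gamma\le\delta_1/8$;
- $Y=2(1+K)Z+2K\nu\kappa/\gamma$, so that $\gamma Y\le\delta_1/4$;
- $\eta$ such that $3\nu\eta\le\delta_1/4$.

We prove $|z(t)|\le Z$ by induction, starting from $z(0)=0$. Suppose that it holds up to time $t$. Since $\|\Delta q_F\|\le2\nu\kappa$, regularity gives

$$\|q_L(t)-q_L(i)\|\le2(1+K)Z+2K\nu\kappa(t-i)\qquad(i\le t).$$

By (3), $J=q_L-y$ satisfies $J(i+1)=(1-\gamma)J(i)+\gamma q_L(i)$, with $J(0)=q_L(0)$. Thus $J(t)$ is a convex combination of the $q_L(i)$, $i\le t$, in which the mean of $t-i$ is at most $1/\gamma$. Therefore $\|y(t)\|\le Y$.

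It follows that $g=(\alpha-a_F^*,\ \zeta+\gamma y)$ has norm at most $\delta_1/2$. The increment $\Delta q$ is $a^*-A^\top s+g$ with its source part multiplied by $\kappa$. By (2), (7) and $\langle Ap,s\rangle\le\langle p,a^*\rangle$,

$$\langle z,a^*-A^\top s\rangle\le\langle q,a^*\rangle-h(q)+b\le b-\delta_1\|z\| .$$

Consequently,

$$|z(t+1)|^2\le|z+\Delta q|^2\le|z|^2-\delta_1\sqrt\kappa\,|z|+C_0\le Z^2 .$$

The last step follows by considering $|z|\ge C_0/(\delta_1\sqrt\kappa)$ and its complement separately. This closes the induction. Finally, $\|\Delta p\|\le2Z+\|\Delta q\|\le C$. ∎

We now fix these gains. The next lemma is the main estimate.

**Lemma 4 (Lost green).** There is $\varepsilon_0=CB^{-1}\exp(-cB\sqrt\pi)$ with the following property for $B\ge12Y+8$. If $\omega(t)\ge0$ is adapted, has a deterministic initial value and has bounded increments, then

$$\sum_{t<T}\mathbb E[\omega(t)L(t)]\le\varepsilon_0\sum_{t<T}\mathbb E\,\omega(t)+C'T .\tag{8}$$

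Here $C'$ may depend on $\omega(0)$ and on the increment bound.

*Proof.* **First, we define a Lyapunov function for the errors.** Let $\xi_k=x_k-B/2-y_k-u_k$. Let $\operatorname{dep}(k)\le D$ be the largest number of movements on a route up to and including $k$. It increases strictly along routes. Put

$$\Gamma=16/r_{\min},\quad\beta=\eta/36,\quad\theta=c_0\sqrt\pi,\quad\theta_k^\pm=\theta\,\Gamma^{D\pm\operatorname{dep}(k)},\quad\bar\theta=\theta\,\Gamma^{2D}.$$

Choose $c_0$, independently of $B$ and $\pi$, so small that

$$\bar\theta\le\beta\le1/4,\qquad\bar\theta^2\le\theta\eta/8,\qquad\bar\theta^2\le r_{\min}\pi/(12D).\tag{9}$$

Let $f_k(\xi)=\cosh(\theta_k^+\xi)-1$ for $\xi\ge0$, and $f_k(\xi)=\cosh(\theta_k^-\xi)-1$ for $\xi\le0$. This function is convex and continuously differentiable. Define

$$\Phi=\sum_k\Phi_k,\qquad\Phi_k=f_k(\xi_k)E_k,\qquad E_k=\exp(\theta|u_k|/8).$$

Thus surpluses cost more downstream, deficits cost more upstream, and surpluses cost more than deficits.

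Put $\xi_k^\circ=\xi_k+l_k-(R^\top l)_k$. Before any report in slot $t$ is used, the new error is $\xi_k^\circ+\chi_k$. Here $\chi_k=0$ if no vehicle enters the link of $k$, and $\chi_k=\mathbf 1\{\text{the vehicle joins }k\}-r_k$ otherwise.

By (4), $|u_k|\le B/4+Y/2$. Hence $E_k\le\exp(\theta B/24)$ and $|\xi_k^\circ-(x_k-B/2)|\le3B/8$. In particular,

$$|\xi_k^\circ|\le B,\qquad x_k=B\Rightarrow\xi_k^\circ\ge B/8,\qquad x_k=0\Rightarrow\xi_k^\circ\le-B/8.\tag{10}$$

**Next, we show that lost green lowers $\Phi$, except at an empty source.** Let $g_k=f_k'(\xi_k^\circ)E_k$ for lanes, and $g_j=0$ for sources. By convexity,

$$\sum_kf_k(\xi_k^\circ)E_k-\Phi\le\sum_ml_m\Big(g_m-\sum_kR_{mk}g_k\Big).\tag{11}$$

Let $\sigma(v)=v\sinh(vB/8)$, which increases for $v\ge0$. Using (10), $\Gamma\ge16$ and $e^v\sinh v\le\sinh2v$, we obtain

$$-\sigma(\Gamma\theta_k^-)/\Gamma\le g_k\le\sigma(\Gamma\theta_k^+)/\Gamma .$$

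Moreover, $g_k\ge\sigma(\theta_k^+)$ if $k$ is full, and $g_k\le-\sigma(\theta_k^-)$ if $k$ is empty. When $l_m=1$, at least one of the following cases applies.

- *Movement $m$ feeds a full lane $k$.* We have $\Gamma\theta_{k'}^-\le\theta_k^+$ for every lane $k'$, and $\Gamma\theta_m^+\le\theta_k^+$ if $m$ is a lane. The bracket in (11) is at most $(2/\Gamma-r_{\min})\sigma(\theta_k^+)\le-r_{\min}\sigma(\theta)/2$.
- *Movement $m$ is an empty lane.* We have $\Gamma\theta_k^-\le\theta_m^-$ for every lane $k$ that it feeds. The bracket is at most $-(1-1/\Gamma)\sigma(\theta_m^-)\le-\sigma(\theta)/2$.
- *Movement $m$ is an empty source.* The bracket is at most $\sigma(\bar\theta)$.

Let $L_0$ be the number of empty sources. Then the right side of (11) is at most $-c\,\sigma(\theta)L+2\sigma(\bar\theta)L_0$.

**Next, we balance turning noise against reports.** Fix $k$, and write $f=f_k$ and $\varphi=f(\xi_k^\circ)$. We use three elementary bounds:

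$$f''\le\bar\theta^2(f+1)\ \text{ a.e.},\qquad|f'|\le\bar\theta\sqrt{f(f+2)}\le f/2+2\bar\theta^2,\qquad f(\xi/2)\,e^{\theta|\xi|/16}\le f(\xi)/2 .$$

The last follows from $f(\xi)=2\big(1+\cosh(\theta_k^\pm\xi/2)\big)f(\xi/2)$.

If no vehicle enters the link, then $\Phi_k(t+1)\le\varphi E_k$. Suppose that one enters. Then $\chi_k$ has mean zero and $|\chi_k|\le1$. Also, $f+1$ changes by a factor of at most 2 over a unit distance. Taylor's formula gives

$$\mathbb E_tf(\xi_k^\circ+\chi_k)\le\varphi+\bar\theta^2(\varphi+1).$$

If $|u_k|>\eta$, no report is used and $E_k$ is multiplied by $\exp(-\theta\eta/8)$. By (9), $\mathbb E_t\Phi_k(t+1)\le(\varphi+\bar\theta^2)E_k$.

If $|u_k|\le\eta$, a report lowers the new value of $\Phi_k$ by at least $\frac12f(\xi_k^\circ+1-r_k)$. By convexity, $f(\xi_k^\circ+1-r_k)\ge\varphi/2-2\bar\theta^2$. Lemma 1 and (9) give

$$\mathbb E_t\Phi_k(t+1)\le\varphi+\bar\theta^2(\varphi+1)-\frac{r_k\pi}{6D}\Big(\frac\varphi2-2\bar\theta^2\Big)\le\varphi+2\bar\theta^2 .$$

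This is the step that determines the order $\sqrt\pi$ of $\theta$. Combining all cases with (11),

$$\mathbb E_t\Delta\Phi\le C\theta^2e^{\theta B/24}-c\,\sigma(\theta)L+2\sigma(\bar\theta)L_0.\tag{12}$$

**Next, we handle empty sources.** Let $H_j=x_j-q_j/\kappa-B$. Then $|\Delta H_j|\le3$ and

$$\mathbb E_t\Delta H_j=a_j-\alpha_j+l_j.\tag{13}$$

If $H_j<0$, then $\alpha_j=\bar a_j-\eta$, because $\hat x_j\le x_j$. The drift (13) is then at least $\eta/2$, so

$$\mathbb E_te^{-\beta\Delta H_j}\le1-\beta\eta/2+9\beta^2=1-\beta\eta/4 .$$

If $H_j\ge0$, then $e^{-\beta H_j(t+1)}\le2$. Hence $G=\sum_je^{-\beta H_j}$ satisfies

$$\mathbb E_t\Delta G\le C-cG,\qquad\sup_t\mathbb E\,G(t)\le C'.\tag{14}$$

Lemmas 2 and 3 give $q_j\ge-Z$, so an empty source has $H_j\le Z/\kappa-B$. Thus $L_0\le Ce^{-\beta B}G$. Since $\bar\theta\le\beta$, we obtain

$$\sigma(\bar\theta)L_0\le C\theta^2G.\tag{15}$$

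**Finally, we sum with weights.** Let $X\ge0$ be adapted, with $\sup_t\mathbb EX(t)\le C'$ and $\mathbb E_t\Delta X\le Q-P$. Summing the identity $\Delta(\omega X)=\omega\Delta X+X(t+1)\Delta\omega$ gives

$$\sum_{t<T}\mathbb E[\omega P]\le\sum_{t<T}\mathbb E[\omega Q]+C'T .$$

For $X=G$, this yields $\sum\mathbb E[\omega G]\le C\sum\mathbb E\omega+C'T$. For $X=\Phi$, which is bounded by $C'$, Eqs. (12) and (15) then give (8) with coefficient

$$\frac{C\theta e^{\theta B/24}}{\sinh(\theta B/8)}\le\frac CB\,e^{-\theta B/24}.$$

Here we used $v/\sinh v\le Ce^{-2v/3}$ for $v>0$. ∎

#### 3.2.2 Stability of DR-MP

**Theorem 1 (Stability of DR-MP).** Let the network be acyclic and let $a^*$ be regular. There are gains $\kappa,\gamma,\eta$ and constants $c,C,B_0$ such that the following holds for all $B\ge B_0$ and all penetration rates $\pi_j\ge\pi>0$. Put

$$\varepsilon=\frac CB\exp(-cB\sqrt\pi).$$

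If $a\in(1-\varepsilon)\Lambda$ and (6) holds, then DR-MP stabilizes the network, and $\limsup_TT^{-1}\sum_{t<T}\mathbb EL(t)\le\varepsilon$.

*Proof.* Take $B_0\ge12Y+8$ so large that $\varepsilon_0\le\eta/4$. We will take $\varepsilon$ to be a large constant multiple of $\varepsilon_0$, enlarging $B_0$ so that $\varepsilon\le\eta$. The bound on lost green is then Lemma 4 with $\omega=1$.

**First, we bound $H$.** Let $U_j=x_j-\hat x_j$. This is at most the number of arrivals at $j$ since the last activated one, so $\mathbb EU_j\le D/\pi$. We have $\alpha_j=\bar a_j+\eta$ exactly when $H_j\ge U_j$. Write $H_j^+=\max(H_j,0)$. By (13),

$$\tfrac12\mathbb E_t\Delta\big[(H_j^+)^2\big]\le-\tfrac\eta2H_j^++H_j^+L+2\eta U_j+C .$$

Summing and applying Lemma 4 with $\omega=H_j^+$ gives $\sum_{t<T}\mathbb EH_j^+\le C'T$. The negative part has bounded mean by (14). Therefore $\sum_{t<T}\mathbb E\|H\|\le C'T$.

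**Next, we bound the weights.** Let

$$V=\tfrac\kappa2\|x_F\|^2+\langle p_L,x_L\rangle\ge0 .$$

By Lemma 3, $\|\kappa x_F-p_F\|\le C(B+\|H\|)$ and $\|\Delta p\|\le C$. Since lanes hold at most $B$ vehicles, Eq. (1) gives

$$\mathbb E_t\Delta V\le\langle p,a\rangle-\langle Ap,s-l\rangle+C(B+\|H\|).$$

We have $\langle p,a\rangle=\langle Ap,\lambda(a)\rangle\le(1-\varepsilon)h(p)$. Also, $\langle Ap,s\rangle\ge h(p)-C$, by (2) and $\|q-p\|\le Z$. Lemma 2 therefore yields

$$\mathbb E_t\Delta V\le-c\varepsilon\|p\|+C\|p\|L+C(B+\|H\|).$$

Sum this inequality and apply Lemma 4 with $\omega=\|p\|$. If $\varepsilon/\varepsilon_0$ is a large enough constant, we obtain $\sum_{t<T}\mathbb E\|p\|\le C'T$. Stability follows because $\|x\|\le C(\|p\|+\|H\|+B)$. ∎

**Remark (Transit priority).** Suppose that some vehicles are transit vehicles, which are always connected, and that each other vehicle is a CV with probability at least $\pi$. Add to each movement's pressure a bounded bonus that depends only on transit vehicles. One example is a truncation of the occupancy-weighted term of Tan et al. (2025b), summed over transit vehicles. Then (2) holds for some $b$, and Lemma 1 remains valid when the transit data are added to $\mathcal F_t$. Such priority therefore changes only the constants in Theorem 1. Obstruction by dwelling vehicles is not modeled.

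## 4. Limits of all controllers in sparse CV environments

### 4.1 Unavoidable lost green

In this section $\pi_j\equiv\pi$. Controllers may be centralized and may know $a$ and $\pi$.

**Definition 4 (Side exit).** Lane $k$ has a *side exit* if a vehicle entering its link can, with positive probability, either leave the network immediately or join another lane $k'$ that discharges onto an exit link. We fix one such option. Let $W(t)=1$ if $k$ is green and empty, or if a feeder of $k$ is green while a lane of that link is full. Otherwise let $W(t)=0$.

**Theorem 2 (Unavoidable lost green).** Let lane $k$ have a side exit, and let $B\ge1$. Suppose that a controller stabilizes a demand $a$ with $\lambda_k=\lambda_k(a)>0$. Put $\overline W=\liminf_TT^{-1}\sum_{t<T}\mathbb EW(t)$.

(a) If the only feeder of $k$ is a source and $\pi\le1/2$, then $\overline W\ge c\lambda_kB^{-2}\exp(-CB\sqrt\pi)$.

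(b) For arbitrary feeders and $\pi\le c/B$, we have $\overline W\ge c\lambda_kB^{-2}\exp(-C\pi B^2)$.

*Proof.* **First, we identify the flows.** Stability and bounded increments imply $\mathbb E\|x(T)\|=o(T)$. By (1), $x(T)-Ta+A^\top\sum_{t<T}d(t)$ is a martingale with bounded increments. Hence

$$\frac1T\sum_{t<T}d(t)\to\lambda(a)\quad\text{in }L^1.\tag{16}$$

The same argument applied to CVs alone gives the limit $\pi\lambda(a)$.

Call a vehicle *relevant* if it enters the link and chooses $k$ or the side exit. Relevant vehicles enter at a rate of at least $\lambda_k$, and the fraction of CVs among them converges to $\pi$ in probability. Divide them, in order of entry, into groups of $n$. Almost surely, every group eventually enters.

Let $\mathcal V_i$ be the event that group $i$ contains a CV. Let $\mathcal E_i$ be the event that $W(t)=1$ in some slot after the group's first entry and no later than its last entry. These time intervals are disjoint for different groups.

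**Next, we show that a group without CVs cannot be tracked.** Attach the lane choices at every link to the order of entry. At the link of $k$, first decide whether a vehicle is relevant. Then use a separate sequence of independent bits to send relevant vehicles to $k$, each with probability $\rho\in(0,1)$. Let $S_n$ be the sum of the $n$ bits of group $i$, and put

$$\psi_n=\inf_{z\in\mathbb R}\Pr\big(S_n\notin[z,z+B]\big).$$

Let $\mathcal G$ be generated by all primitive randomness except those $n$ bits, including the controller's randomness.

Construct a *shadow run* with the same controller. It equals the real run until the first vehicle of group $i$ enters. From then on, it does not record the choices of the group's vehicles, and it makes the following changes:

- Lane $k$, and lane $k'$ if present, are treated as never full.
- Lane $k$ is treated as never empty. Once its earlier vehicles have left, it discharges non-connected vehicles.

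The shadow run stops when a CV of the group enters, or when the group's last vehicle enters. It is $\mathcal G$-measurable.

Until the shadow run stops or $\mathcal E_i$ occurs, the two runs have the same signals, the same CV observations, and the same queues outside $\{k,k'\}$. This follows by induction over slots. Indeed, in a slot with $W=0$, neither change alters a discharge of $k$ or of its feeders. Vehicles of the group stand behind all earlier CVs in $k$ and $k'$, so they do not affect those positions. Departures from $k'$ leave the network.

Suppose that the shadow run is not stopped by a CV. If it never stops, then $\mathcal E_i$ occurs almost surely, because the real group does enter. If it stops and $\mathcal E_i$ fails, then the real queue of $k$ at that time equals $X+S_n$ for a $\mathcal G$-measurable $X$. This number must lie in $[0,B]$. In both cases, $\Pr(\mathcal E_i\mid\mathcal G)\ge\psi_n$.

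If the shadow run is stopped by a CV, then $\mathcal E_i$ or $\mathcal V_i$ occurs. Therefore $\Pr(\mathcal E_i)\ge\psi_n\big(1-\Pr(\mathcal E_i)-\Pr(\mathcal V_i)\big)$, which gives

$$\Pr(\mathcal E_i)\ge\tfrac12\psi_n\big(1-\Pr(\mathcal V_i)\big).$$

By (16), the first $\lfloor\lambda_kT/(2n)\rfloor$ groups have entered by time $T$ with probability tending to one. Hence

$$\overline W\ge\frac{\lambda_k\psi_n}{4n}\Big(1-\limsup_{N\to\infty}\frac1N\sum_{i\le N}\Pr(\mathcal V_i)\Big).\tag{17}$$

**Finally, we choose $n$.** We use the standard bound $\binom nj\ge(2n)^{-1/2}\exp(n\mathsf H(j/n))$, where $\mathsf H$ is the binary entropy (Ash, 1965, Lemma 4.7.1). Since relative entropy is at most the $\chi^2$ divergence,

$$\Pr(S_n=j)\ge\frac1{\sqrt{2n}}\exp\Big(-\frac{(j-n\rho)^2}{n\rho(1-\rho)}\Big)\qquad(0\le j\le n).$$

An interval of length $B$ misses at least $\lceil\sqrt n\,\rceil$ integers within distance $B/2+\sqrt n+1$ of $n\rho$. These integers lie in $[0,n]$ if $n\ge K_1B$, for a large enough integer $K_1=K_1(\rho)$. Thus

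$$\psi_n\ge c\exp(-CB^2/n)\qquad(n\ge K_1B).\tag{18}$$

In case (a), vehicles enter the link in their order of arrival at the source. Therefore $1-\Pr(\mathcal V_i)=(1-\pi)^n\ge e^{-2\pi n}$. Taking $n=\lceil K_1B\min(B,\pi^{-1/2})\rceil$ in (17) and (18) proves (a).

In case (b), the limit superior in (17) is at most $n\pi$, because the long-run fraction of CVs is $\pi$. For $\pi\le1/(8K_1B)$, taking $n=\min\big(K_1B^2,\lfloor1/(2\pi)\rfloor\big)$ proves (b). ∎

### 4.2 The square-root law

**Theorem 3 (Square-root law).** Let the network be acyclic and let $a^*$ be regular. Suppose that some lane $k$ has a side exit, and that $k$ and all of its feeders are critical.

(a) Suppose that the only feeder of $k$ is a source. Then, for $B\ge B_0$ and $0<\pi\le1/2$,

$$\frac c{B^2}\exp(-CB\sqrt\pi)\ \le\ \varepsilon^*(B,\pi)\ \le\ \frac CB\exp(-cB\sqrt\pi).\tag{19}$$

For $\varepsilon\le\min(\pi^2,c)$, the least $B$ with $\varepsilon^*(B,\pi)\le\varepsilon$ is $\Theta\big(\log(1/\varepsilon)/\sqrt\pi\big)$.

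(b) For arbitrary feeders, let $B\to\infty$. If $\pi=O(\log B/B^2)$, then $\varepsilon^*\ge B^{-O(1)}$. If $\pi B^2/\log^2B\to\infty$, then $\varepsilon^*$ decays faster than every power of $1/B$.

*Proof.* The upper bounds follow from Theorem 1 with $a=\bar a=(1-\varepsilon)a^*$.

For the lower bounds, add elements of $\mathcal K$ to obtain $p\in\mathcal K$ such that $Ap\ge0$ is positive at $k$ and at all its feeders. Then $\langle Ap,d(t)\rangle\le h(p)-cW(t)$. If $(1-\varepsilon)a^*$ is stabilized, averaging and using (16) give

$$(1-\varepsilon)h(p)\le h(p)-c\overline W .$$

Thus $\varepsilon\ge c\overline W$. Either $\varepsilon>1/2$, or $\lambda_k\ge\lambda_k^*/2$ and Theorem 2 applies. This proves (b) and (19). The lower bound in (19) holds for every $B\ge1$.

The stated storage is sufficient by the upper bound in (19). For necessity, put $v=B\sqrt\pi$. The lower bound and $\varepsilon\le\pi^2$ give

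$$c\,e^{-(C+2)v}\le c\,v^{-2}e^{-Cv}\le\varepsilon/\pi\le\sqrt\varepsilon .$$

Hence $v\ge c\log(1/\varepsilon)$ for small $\varepsilon$. ∎

## 5. Application to a saturated corridor

Consider a one-way arterial through $N\ge2$ intersections. At each intersection, the arterial competes with one cross street, whose vehicles cross and leave. On every link between intersections, an arterial vehicle leaves with a probability strictly between zero and one.

Let $a_0$ be the arterial demand, $a_i$ the cross demand at intersection $i$, and $\phi_i$ the fraction of arterial vehicles that reach it. Then

$$\Lambda=\{a\ge0:\ \phi_ia_0+a_i\le1\text{ for }i=1,\dots,N\}.$$

Take $a_0^*\in(0,1)$ and $a_i^*=1-\phi_ia_0^*$. Each tight constraint contains its own variable $a_i$, so $a^*$ is regular. All movements are critical. The first lane has a side exit and is fed only by the arterial source. Theorem 3(a) therefore applies, with two consequences.

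First, for finite $B$ and $\pi\le1/2$, no controller stabilizes the whole interior of $\Lambda$. A full-region guarantee of the kind stated for Transit-MP is therefore impossible in this model, whatever pressure function or historical data are used.

Second, lanes need not usually contain a CV. At $\pi=B^{-3/2}$, a given group of $B$ vehicles contains a CV with probability at most $B^{-1/2}$. Nevertheless, the optimal loss is $\exp(-\Theta(B^{1/4}))$, and DR-MP attains this order of exponent.

## 6. Conclusion and Future Work

Starting from the queue starvation phenomenon of Tan et al. (2025b), we quantified the capacity cost of unobserved vehicles in acyclic networks with finite storage. At regular demands, DR-MP makes the loss exponentially small in $B\sqrt\pi$. For $\pi\le1/2$, no controller improves the order of this exponent when a source-fed lane with a side exit is saturated at both ends.

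The results are scaling laws. The constants are not optimized and deteriorate with route length, and we have run no simulations. The model assumes exact turning ratios and CV positions, and it omits switching loss and free-flow travel time. DR-MP keeps lanes about half full, so it targets capacity rather than light-traffic delay.

Three questions remain open. The polynomial factors in (19) differ. At merges, a controller might space CVs more evenly by choosing the order of service, so the best exponent could exceed $B\sqrt\pi$. Finally, in cyclic networks a rare spillback can cause permanent gridlock, and the law may be different there.

## Appendix A. Irregular demands

**Proposition.** Suppose that $a^*$ is not regular, and that on every link a vehicle leaves the network with positive probability. Then any controller that stabilizes $(1-\varepsilon)a^*$ has $\varepsilon\ge c/B$, even if it observes all queues.

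*Proof.* We may assume $\varepsilon\le1/2$. Take $v=p^1-p^2\ne0$ with $p^1,p^2\in\mathcal K$ and $v_F=0$. The process $X=\langle v,x\rangle$ satisfies $|X|\le CB$.

Since $\langle v,a\rangle=\langle Av,\lambda^*\rangle=0$, the drift of $X$ is $\langle Av,\lambda^*-d\rangle$. Because $d\in\mathcal S$, its absolute value is at most $\langle A(p^1+p^2),\lambda^*-d\rangle$. By (16), the time average of this bound is at most $C\varepsilon$.

The conditional variance of $\Delta X$ is at least $c$ whenever a vehicle enters a link that has a lane with $v_k\ne0$. Such entries occur at a rate bounded below. Since $X^2$ is bounded, averaging its drift gives $0\ge c-CB\varepsilon$. ∎
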